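# How Far Can a Fixed Grid Reduce the Integer Approximation Error?

Claude

*Autonomous unpublished manuscript*

**Summary.** Sager, Bock, and Diehl bounded the Hausdorff distance between the reachable sets of relaxed and of integer controls by a multiple of the grid size. On $m$ cells this gives at best $O(1/m)$. We determine what can be gained by choosing the grid well. Suppose that a smooth system satisfies a Lie bracket condition, which is generic in dimension at least two, and that the horizon is short. Then every grid with $m$ cells of $K$ different lengths leaves a distance of at least
$$c\,m^{-2+2^{1-K}},$$
with $c>0$ independent of $m$ and $K$. We construct problem-independent grids that attain this order for all smooth systems and all horizons. The optimal orders are thus $1,\frac32,\frac74,\dots$, and order two requires $\log_2\log_2m-O(1)$ different step sizes.

We also consider deterministic rounding rules that, like Sum Up Rounding, do not use the dynamics. On smooth systems they can reach every order below two in the terminal state. With three or more modes, no such rule reaches order two for all smooth systems, whatever grids it uses.

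## 1 Introduction

We consider the dynamics $\dot x=f(t,x,u,v)$ of a mixed-integer optimal control problem, where $v(t)\in\{v^1,\dots,v^{n_\omega}\}$ and $n_\omega\ge2$. As in [10], we fix the continuous control $u^*$ and apply outer convexification. With $f_j(t,x)=f(t,x,u^*(t),v^j)$, $z=(t,x)$ and $F_j=(1,f_j)$, this yields
$$\dot z=\sum_{j=1}^{n_\omega}\alpha_j(t)F_j(z),\qquad z(0)=z_0=(0,x_0),\qquad t\in[0,t_{\rm f}].\tag{1}$$
A *relaxed control* $\alpha$ is a measurable function with values in the unit simplex, and $z_\alpha=(t,x_\alpha)$ is its trajectory. A control is *binary* if its values are unit vectors, so that one mode is active at a time.

Throughout, the system is *smooth*: the $f_j$ are of class $C^\infty$, and they and each of their derivatives are bounded. This is also an assumption on $u^*$. Boundedness can be arranged by a cutoff whenever the trajectories stay in a compact set, as they do in all our examples.

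Let $\mathcal G(m,K)$ be the set of grids on $[0,t_{\rm f}]$ with at most $m$ cells, whose lengths take at most $K$ values. A binary control *on* a grid $G$ is constant on each cell. Let $Y_G$ be the set of terminal states $x(t_{\rm f})$ of these controls, and $X\supseteq Y_G$ that of all relaxed controls. We compare the Hausdorff distance $d_{\rm H}(X,Y_G)$ with
$$\rho(m,K):=m^{-2+2^{1-K}}.$$

We write $\|\cdot\|$ for the maximum norm, $|A|$ for Lebesgue measure, $e^{sF}$ for the flow of $F$, and $F\varphi$ for the derivative of $\varphi$ along $F$. Positive constants $c,C$ may depend on the system and on $t_{\rm f}$, but not on $m$, $K$, the grid, or the controls.

**Rounding in the literature.** Put $\|\alpha-\omega\|_*=\sup_t\|\int_0^t(\alpha-\omega)\|$. By [10, Theorem 2], any two relaxed controls satisfy
$$\sup_t\|z_\alpha(t)-z_\omega(t)\|\le C\|\alpha-\omega\|_*.\tag{2}$$
By [10, Theorem 5], Sum Up Rounding achieves $\|\alpha-\omega\|_*\le(n_\omega-1)\Delta t$ on a grid whose longest cell has length $\Delta t$. Together these give $d_{\rm H}(X,Y_G)\le C\Delta t$ [10, Corollary 12].

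Later work found the sharp constant for Sum Up Rounding [7], minimized the integrated control error by integer programming [11], and adapted the grid to a given $\alpha$ [2]. Estimates that rest on (2) alone cannot improve on $1/m$, since $\alpha\equiv(\frac12,\frac12)$ forces $\|\alpha-\omega\|_*\ge\Delta t/4$.

**Related work on reachable sets and higher orders.** First-order estimates for nonconvex velocity sets are also given in [9, 12]. Higher orders have been obtained when the discrete controls retain continuous parameters. Veliov [13, 14] proves such estimates for affine systems under structural conditions, and Krastanov and Veliov [8] treat two noncommuting fields. Colombo, Ibeas, and Balaguer [3] find the second-order asymptotics of the cost for bilinear problems, with amplitudes and grid fitted to a smooth minimizer.

In our setting no continuous parameter remains. The set $Y_G$ is finite, and one grid has to serve all targets. We know of no earlier result that determines the best order over such grids. The classical tools we use are credited where they appear.

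**Outline of the paper.** Section 2 proves the lower bound for the double integrator, and Section 3 extends it to nonlinear systems on short horizons. Section 4 constructs matching grids. Section 5 treats rounding rules that do not use the dynamics. Section 6 combines the bounds, Section 7 gives an example, and Section 8 concludes.

## 2 Approximating one switch on a given grid

The lower bound comes from controls that switch once, at an arbitrary time $\tau$. For a measurable set $A\subseteq[0,t_{\rm f}]$ define
$$V(A):=\int_A\big|[0,t]\setminus A\big|\,dt=\int_At\,dt-\tfrac12|A|^2.\tag{3}$$
This quantity is nonnegative and vanishes for $A=[0,\tau]$.

**Theorem 1** *Let $t_{\rm f}=1$, $G\in\mathcal G(m,K)$ and $\varepsilon>0$. Suppose that for every $\tau\in[0,1]$ some union $A$ of cells satisfies*
$$\big||A|-\tau\big|\le\varepsilon,\qquad V(A)\le\varepsilon.\tag{4}$$
*Then $\varepsilon\ge768^{-2}\rho(m,K)$.*

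*Proof.* We may assume $\varepsilon\le1$. Since $\rho$ is nonincreasing in $K$, we may also assume that exactly $K$ lengths $\ell_1>\dots>\ell_K$ occur.

We first find a point near which the grid is sparse on all scales, using the covering argument of the Hardy–Littlewood maximal inequality. Call a bounded open interval $J$ *crowded* if it contains more than $2m|J|$ interior grid points. Any compact subset of the union of the crowded intervals has a finite cover by such intervals in which no point is covered more than twice. The union therefore has measure at most $2(m-1)/(2m)<1$. Choose $\tau_0\in(0,1)$ outside it.

The point $\tau_0$ is not a grid point. If we rank the interior grid points by their distance from $\tau_0$, the point of rank $i$ has distance at least $i/(4m)$. Call the cell containing $\tau_0$ *central*. Give every other cell $I$ the rank $i(I)$ of its endpoint nearer to $\tau_0$. These ranks are distinct.

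Let $W\subseteq[0,1]$ be an interval of length $L=\sqrt\varepsilon$ containing $\tau_0$. For $\tau\in W$ and $A$ as in (4) we have $||A|-\tau_0|\le2L$, and hence
$$\int_{A\triangle[0,\tau_0]}|t-\tau_0|\,dt=V(A)+\tfrac12(|A|-\tau_0)^2\le3\varepsilon.$$
Call a noncentral cell *flipped* if it belongs to $A\triangle[0,\tau_0]$. Then
$$\sum_{I\text{ flipped}}i(I)\,|I|\le\beta:=12m\varepsilon.\tag{5}$$

Set $\nu_k=\max\{1,\sqrt{\beta/\ell_k}\}$ for $k\le K$, and $\nu_{K+1}=\infty$. Inequality (5) has two consequences.

* At most $\sqrt2\,\nu_k$ cells of length $\ell_k$ are flipped, because $p$ distinct ranks sum to at least $p^2/2$.
* The flipped cells of length at most $\ell_k$ have total length at most $2\beta/\nu_k$. This is clear if $\nu_k=1$. Otherwise those of rank at most $\nu_k$ contribute at most $\nu_k\ell_k=\beta/\nu_k$, and the others contribute at most $\beta/\nu_k$.

We can write
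$$|A|=b+p_1\ell_1+\dots+p_K\ell_K.$$
Here $b$ is one of the two endpoints of the central cell, and $p_k$ is the number of flipped cells of length $\ell_k$ to its right minus the number to its left. The integer $p_k$ has at most $2\sqrt2\,\nu_k+1\le4\nu_k$ possible values.

Put $\Pi_0=1$ and $\Pi_k=\prod_{i\le k}4\nu_i$. There are at most $2\Pi_k$ choices of $(b,p_1,\dots,p_k)$, and each confines $\tau$ to an interval of length $2\varepsilon+4\beta/\nu_{k+1}$. These intervals cover $W$, so
$$L\le4\Pi_k\varepsilon+8\Pi_k\beta/\nu_{k+1},\qquad k=0,\dots,K.\tag{6}$$

Let $\kappa$ be the least index with $L\le8\Pi_\kappa\varepsilon$. It exists by (6) with $k=K$. For $k<\kappa$, inequality (6) gives $\nu_{k+1}\le16\Pi_k\beta/L$. With $Q:=64\beta/L=768m\sqrt\varepsilon$, this reads
$$Q\Pi_{k+1}\le(Q\Pi_k)^2.$$
Consequently
$$Q^{2^\kappa}\ge Q\Pi_\kappa\ge\frac{QL}{8\varepsilon}=96m.$$
Thus $Q>1$ and $Q^{2^K}\ge m$, which is the claim. ■

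The proof makes no arithmetic assumption on the lengths. In particular, incommensurable step sizes do not help.

**Corollary 2** *For the double integrator $\dot x_1=\alpha_1$, $\dot x_2=x_1$ with $x(0)=0$, $n_\omega=2$ and $t_{\rm f}=1$, every $G\in\mathcal G(m,K)$ satisfies*
$$d_{\rm H}(X,Y_G)\ge\tfrac12\,768^{-2}\rho(m,K).$$

*Proof.* If mode 1 is active exactly on $A$, the terminal state satisfies $x_1=|A|$ and $x_1-\frac12x_1^2-x_2=V(A)$. The last expression is 2-Lipschitz for $x_1\in[0,1]$. Approximating the terminal states of the sets $[0,\tau]$ gives (4) with $\varepsilon=2d_{\rm H}(X,Y_G)$. ■

## 3 Extension to the nonlinear case

**Definition 3** *System (1) satisfies the edge condition if, after renumbering the modes, the following hold.*

1. *The points $f_1(z_0)\ne f_2(z_0)$ are the endpoints of an edge of the polytope $\operatorname{conv}\{f_j(z_0)\}$, and no $f_j(z_0)$ with $j\ge3$ lies on this edge.*
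2. *The Lie bracket $[F_2,F_1](z_0)$ is not a multiple of $(F_1-F_2)(z_0)$.*

For $n_x\ge2$ this holds on an open dense set of values and first derivatives of the $f_j$ at $z_0$. Indeed, it suffices that the points $f_j(z_0)$ are distinct, that no three are collinear, and that item 2 holds for every pair of modes.

**Theorem 4** *Let (1) satisfy the edge condition. For every sufficiently small $t_{\rm f}>0$ there is $c>0$ such that*
$$d_{\rm H}(X,Y_G)\ge c\,\rho(m,K)\qquad\text{for all }m,K\ge1\text{ and }G\in\mathcal G(m,K).$$

*Proof.* By item 1 there is a covector $\lambda$ such that, at $z_0$,
$$\lambda F_1=\lambda F_2=0,\qquad\lambda F_j>0\quad(j\ge3).$$
The bracket has time component zero, so by item 2 it is not in the span of $F_1(z_0)$ and $F_2(z_0)$. After perturbing $\lambda$ and possibly exchanging modes 1 and 2, we also have $\lambda[F_2,F_1](z_0)>0$.

Introduce coordinates near $z_0$ by
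$$(a,b,\xi)\mapsto e^{bF_2}e^{aF_1}(z_0+\xi),$$
where $\xi$ ranges over a complement of that span. The function $\psi=\lambda\xi$ has differential $\lambda$ at $z_0$. We have $F_2=\partial_b$ everywhere and $F_1=\partial_a$ on $\{b=0\}$. Moreover $\partial_b(F_1\psi)=[F_2,F_1]\psi$ is positive at $z_0$. On a small ball around $z_0$ it follows that
$$|F_1a-1|+|F_1b|\le C|b|,\qquad F_1\psi=\gamma b,\qquad F_j\psi\ge c\quad(j\ge3),\tag{7}$$
with a function $\gamma$ satisfying $c\le\gamma\le C$. For small $t_{\rm f}\le1$ all trajectories stay in this ball. Until the final rescaling, the constants do not depend on $t_{\rm f}$.

Consider a binary control. Let $A$ be the set on which mode 1 is active, let $\sigma(t)=|[0,t]\setminus A|$, and let $\mu$ be the total time spent in modes $j\ge3$. By (7) and Gronwall's lemma, $|b(t)|\le C\sigma(t)$ along the trajectory. Integrating $\dot b$ once more gives
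$$|b(t)-\sigma(t)|\le Ct_{\rm f}\,\sigma(t)+C\mu.$$
For small $t_{\rm f}$ we obtain $b\ge\sigma/2-C\mu$, and thus $F_1\psi\ge c\sigma-C\mu$. By (3),
$$\psi(z(t_{\rm f}))\ge cV(A)-Ct_{\rm f}\mu+c\mu\ge\tfrac c2\big(V(A)+\mu\big),\tag{8}$$
again for small $t_{\rm f}$. Likewise,
$$\big|a(z(t_{\rm f}))-|A|\big|\le C\int_A|b|\,dt+C\mu\le C\big(V(A)+\mu\big).\tag{9}$$

The control that switches from mode 1 to mode 2 at time $\tau$ ends at a point with $a=\tau$ and $\psi=0$. Some binary control on $G$ ends within $\delta=d_{\rm H}(X,Y_G)$ of this point. For this control, (8) and (9) give $V(A)\le C\delta$ and $||A|-\tau|\le C\delta$. Rescale time to $[0,1]$ and apply Theorem 1. ■

## 4 Approximating terminal states on a multiscale grid

We show that the lower bound is attained. First we place all but a bounded number of switches on an equidistant grid. Then we transport the remaining switches into a few finely divided cells.

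Write a piecewise constant binary control as a list of arcs, each with a mode and a nonnegative duration. Suppose that mode $j$ occurs in $p$ arcs of total duration $S$, and let $s_i$ be the total duration of the first $i$ of them. If all other arcs keep their durations, the control is determined by a point of
$$\Sigma=\{s:\ 0=s_0\le s_1\le\dots\le s_p=S\}.$$
For a given initial state, let $E(s)\in\mathbb R^{n_x+1}$ be the final state.

**Lemma 5** *If the total duration of all arcs is at most $t_{\rm f}$, then for $s,s'\in\Sigma$,*
$$\|E(s')-E(s)-E'(s)(s'-s)\|\le C\|s'-s\|^2.$$
*The constant is independent of the initial state and of the list of arcs, and in particular of $p$.*

*Proof.* We use the Goh transformation [5]. Let $\varphi_\sigma=e^{\sigma F_j}$. The arcs of mode $j$ separate the others into $p+1$ possibly empty groups, with flow maps $P_0,\dots,P_p$. Then $E(s)$ is the image of the initial state under
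$$\varphi_S\circ(\varphi_{-s_p}P_p\varphi_{s_p})\circ\dots\circ(\varphi_{-s_0}P_0\varphi_{s_0}).$$
The map $\varphi_{-\sigma}e^{rF_k}\varphi_\sigma$ is the time-$r$ flow of
$$H_k(\sigma,\zeta)=D\varphi_\sigma(\zeta)^{-1}F_k(\varphi_\sigma(\zeta)).$$
For $|\sigma|\le t_{\rm f}$, these fields have bounded first and second derivatives in $(\sigma,\zeta)$. Hence $E(s)=\varphi_S(\zeta(R))$, where $R\le t_{\rm f}$ is the total duration of the other arcs and
$$\zeta'(r)=H_{k(r)}\big(s_{i(r)},\zeta(r)\big).$$
The step functions $k(\cdot),i(\cdot)$ and the value $\zeta(0)$ do not depend on $s$.

Replace $s$ by $s+\theta(s'-s)$ and differentiate twice in $\theta$. Gronwall's lemma gives first $\|\partial_\theta\zeta\|\le C\|s'-s\|$ and then $\|\partial_\theta^2\zeta\|\le C\|s'-s\|^2$. Taylor's formula completes the proof. ■

The next result uses a vertex argument of the kind behind the Shapley–Folkman lemma and the rounding method of Bárány and Grinberg [1]. Lemma 5 lets us apply it to one mode at a time.

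**Theorem 6** *There is an integer $N=N(n_x,n_\omega)\ge1$ with the following property. For every $h>0$ and every relaxed control $\alpha$ there is a piecewise constant binary control $\omega$, with at most $N$ switching times outside $h\mathbb Z$, such that*
$$\|z_\omega(t_{\rm f})-z_\alpha(t_{\rm f})\|\le Ch^2,\qquad\|\omega-\alpha\|_*\le Ch.$$

*Proof.* By (2) and Sum Up Rounding on a grid of size at most $\min\{h,h^2\}$, we may assume that $\alpha$ is binary and piecewise constant. We prove the following by induction on $k$.

> Let an initial state and a piecewise constant binary control on $I=[t',t'']\subseteq[0,t_{\rm f}]$ be given, using at most $k$ modes. The control can be modified, keeping the total time in each mode, so that at most $N_k$ switching times in the interior of $I$ lie outside $h\mathbb Z$. The control changes by at most $C_kh$ in $\|\cdot\|_*$, and the final state by at most $C_kh^2$.

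For $k=1$ take $N_1=0$. For $k\ge2$, number the modes in use $1,\dots,k$. Put $\Lambda_1=-t'+h\mathbb Z$ and $\Lambda_j=h\mathbb Z$ for $j\ge2$. We treat $j=1,\dots,k$ in turn.

Let $s\in\Sigma$ describe mode $j$ in the current control. Let $\underline s_i\le s_i\le\overline s_i$ be the nearest points of $\Lambda_j$ from below and from above. The polytope
$$\{s'\in\Sigma:\ \underline s_i\le s'_i\le\overline s_i\text{ for all }i,\quad E'(s)(s'-s)=0\}$$
contains $s$. Replace $s$ by one of its vertices $s'$. By Lemma 5 the final state changes by at most $Ch^2$.

The coordinates of $s'$ take at most $n_x+1$ distinct values outside $\Lambda_j\cup\{0,S\}$. To see this, note that each such value can be moved slightly in either direction, simultaneously in all coordinates where it occurs, without violating an inequality. If there were $n_x+2$ such values, a nonzero combination of these motions would lie in the kernel of $E'(s)$. This is impossible at a vertex. So at most $n_x+3$ values lie outside $\Lambda_j$, and we call them *exceptional*. Treating later modes does not alter them.

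To bound the change in $\|\cdot\|_*$, consider the polygonal curve $a(t)=\int_{t'}^t\omega$ of the current control $\omega$. Its corners move by at most $h$, and only in coordinate $j$. The same holds for points that divide corresponding segments in equal ratios. Because
$$t=t'+\sum_ia_i(t),\tag{10}$$
such points are reached at times differing by at most $h$. Hence $a$ changes by at most $2h$ at any fixed time.

Now suppose that all $k$ modes have been treated. At a switching time $t$, each $a_j(t)$ is one of the partial sums of mode $j$. If $t\notin h\mathbb Z$, then (10) shows that some $a_j(t)$ is exceptional. Thus $t$ lies in one of at most $B=k(n_x+3)$ level sets $\{a_j=\text{exceptional value}\}$. Each of these is a point or a closed interval in which mode $j$ is not used.

Cut $I$ at the endpoints of these level sets. This gives at most $2B+1$ pieces. A piece contained in a level set uses at most $k-1$ modes, and we apply the induction hypothesis to all such pieces from left to right. On every other piece, the interior switching times already lie in $h\mathbb Z$. So we may take $N_k=2B+(2B+1)N_{k-1}$.

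The number of modifications is bounded, and the final state depends Lipschitz continuously on the state at any earlier time. This gives the constant $C_k$. ■

**Lemma 7** *Let two nonoverlapping intervals of length $\ell$ lie in an interval $J\subseteq[0,t_{\rm f}]$. Let $\tilde\omega$ arise from a control $\omega$ by exchanging its restrictions to these two intervals. Then*
$$\|\tilde\omega-\omega\|_*\le\ell,\qquad\|z_{\tilde\omega}(t_{\rm f})-z_\omega(t_{\rm f})\|\le C\ell|J|.$$

*Proof.* The function $e(t)=\int_0^t(\tilde\omega-\omega)$ is bounded by $\ell$ and vanishes outside the interior of $J$. By (2), the trajectories differ by at most $C\ell$. After an integration by parts, their difference at the right end of $J$ equals
$$\sum_j\int_J\tilde\omega_j\big(F_j(z_{\tilde\omega})-F_j(z_\omega)\big)\,dt-\sum_j\int_Je_j\,\frac{d}{dt}F_j(z_\omega)\,dt.$$
Both terms are bounded by $C\ell|J|$, and the controls agree after $J$. ■

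We now define the grids for $t_{\rm f}=1$; other horizons follow by scaling. For $m=1$ take a single cell. For $m\ge2$, let $1/h$ be the largest power of two not exceeding $m/2$, and let $q$ be the smallest power of two with $q\ge m^{2^{1-K}}$. Set
$$q_k=q^{2^{k-1}},\qquad\ell_k=4^{1-k}\,\frac{qh}{q_k},\qquad D_k=2^{k+2}q_kh.$$
These numbers are powers of two, and
$$\ell_1=h,\qquad\frac{\ell_k}{\ell_{k+1}}=4q_k,\qquad\ell_kD_k=2^{4-k}qh^2,\qquad qh^2\le32\rho(m,K).\tag{11}$$

Let $G^1$ be the equidistant grid with step $h$. As long as $D_k\le1$, obtain $G^{k+1}$ from $G^k$ by dividing each of the *selected cells*
$$[iD_k,\ iD_k+\ell_k],\qquad i=0,\dots,D_k^{-1}-1,$$
into cells of length $\ell_{k+1}$. The selected cells are cells of $G^k$, because $D_k$ is a multiple of $h$ and, for $k\ge2$, of $D_{k-1}$. Let $G_{m,K}$ be the last grid obtained.

Since $q_K\ge m$, we have $D_K>1$, so at most $K$ lengths occur. Step $k$ creates $4q_k/D_k=2^{-k}/h$ cells, so there are at most $2/h\le m$ cells in total. Hence $G_{m,K}\in\mathcal G(m,K)$.

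**Theorem 8** *For every smooth system (1), every horizon, all $m,K\ge1$ and every relaxed control $\alpha$, there is a binary control $\omega$ on $G_{m,K}$ with*
$$\|x_\omega(t_{\rm f})-x_\alpha(t_{\rm f})\|\le C\rho(m,K),\qquad\sup_t\|x_\omega(t)-x_\alpha(t)\|\le C/m.$$

*Proof.* We may assume $t_{\rm f}=1$ and $m\ge2$. Take $N$ from Theorem 6, and let $\kappa$ be the first index with $D_\kappa>1/N$. The grids $G^1,\dots,G^\kappa$ are then defined. For $k=1,\dots,\kappa$ we construct a piecewise constant binary control with the following property:

> At most $N$ switching times are not points of $G^k$, and each of them lies in a cell of $G^k$ of length $\ell_k$.

Call the cells containing these switching times *mixed*. For $k=1$, Theorem 6 supplies the control.

Let $k<\kappa$, and suppose that some mixed cell is not selected. Since $ND_k\le1$, it lies in a union $J$ of $N$ consecutive intervals $[iD_k,(i+1)D_k]$. This union contains $N$ selected cells, and at most $N-1$ of them are mixed. Exchange the control on our mixed cell with the constant control on a selected cell in $J$ that is not mixed. The number of switching times outside $G^k$ does not change.

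After at most $N$ exchanges, all mixed cells are selected, and the property holds for $k+1$. By Lemma 7, this stage changes the terminal state by at most $CN^2\ell_kD_k$ and the control by at most $N\ell_k$ in $\|\cdot\|_*$.

At stage $\kappa$, make the control constant on each mixed cell. The result is a binary control on $G^\kappa$, and hence on $G_{m,K}$. This last change is at most $N\ell_\kappa\le N^2\ell_\kappa D_\kappa$ in $\|\cdot\|_*$.

By (2) and (11), the total terminal error is at most
$$Ch^2+CN^2\sum_{k\ge1}\ell_kD_k\le C\rho(m,K).$$
Finally, $\|\omega-\alpha\|_*\le Ch+N\sum_k\ell_k\le C/m$, and (2) gives the second estimate. ■

## 5 Rounding without knowledge of the dynamics

The vertex step in Theorem 6 uses the vector fields. We now show that this cannot be avoided if order two is wanted.

Let $t_{\rm f}=1$ and fix $n_\omega$. An *oblivious rule* specifies, for each $m$, a grid with at most $m$ cells and a map $R_m$ from relaxed controls to binary controls on that grid. Neither may depend on the system, but $R_m$ may use all of $\alpha$ and unlimited computation. The error of the rule on a given system is
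$$\operatorname{err}_m=\sup_\alpha\|x_{R_m\alpha}(1)-x_\alpha(1)\|.$$

Sum Up Rounding and the method of [11] are oblivious. Sum Up Rounding gains nothing from the choice of grid: for the double integrator, a single switch at the midpoint of the longest cell produces an error of $\Delta t/2\ge1/(2m)$ in $x_1$.

For $n_\omega\ge3$ and $g\in C^\infty[0,1]$, put $w=\alpha_3+\dots+\alpha_{n_\omega}$ and consider
$$\dot x_1=\alpha_1-\alpha_2,\quad\dot x_2=x_1w,\quad\dot x_3=g(t)(\alpha_1-\alpha_2),\quad\dot x_4=w,\qquad x(0)=0.\tag{12}$$

**Lemma 9** *For every integer $r\ge1$ there is $c_r>0$ with the following property. For every grid with at most $m$ cells there is a control $\alpha$ such that, for each binary control $\omega$ on the grid, some $g$ with $\|g\|_{C^r}\le1$ gives*
$$\|x_\omega(1)-x_\alpha(1)\|\ge c_r\,m^{-2+1/(r+1)}\quad\text{in (12)}.$$

*Proof.* Let $p=\lceil m^{1/(r+1)}\rceil\le m$, $P=1/p$ and $\delta=1/(18m)\le P/18$. Divide $[0,1]$ into $p$ equal blocks. At least half of them have at most $2m/p$ grid points in their interior. The middle third of such a block contains an open interval of length $(P/3)/(3m/p)=2\delta$ without grid points.

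Choose one such interval in each of these blocks, and let $Z$ be the set of their midpoints. It has at least $p/2$ elements. They have distance at least $\delta$ from the grid, at least $2P/3$ from each other, and at least $P/3$ from $0$ and $1$. Define
$$\xi(t)=-\max\{0,\operatorname{dist}(t,Z)-\delta/2\}.$$
Let $\alpha$ use modes 1, 2, 3 where $\xi$ has slope $1,-1,0$, respectively. Then $\xi=\xi(0)+x_{\alpha,1}$. Given $\omega$, put $\eta=\xi(0)+x_{\omega,1}$. We distinguish two cases.

*Case 1: $\eta\le-\delta/4$ on every cell where $\omega$ uses a mode $j\ge3$.* Take $g=0$ and let $e$ be the terminal error. Consider the quantity
$$x_2(1)+\xi(0)x_4(1)=\int_0^1(\xi(0)+x_1)\,w\,dt.$$
It vanishes for $\alpha$, and for $\omega$ it is at most $-\frac\delta4x_{\omega,4}(1)$. Since $|\xi(0)|\le1$ and $x_{\alpha,4}(1)\ge\delta p/2$, we get $2e\ge\frac\delta4(\delta p/2-e)$. Hence $e\ge p\delta^2/24$.

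*Case 2: otherwise.* As $\eta$ is constant on the cells in question, there is a grid point $s$ with $\eta(s)>-\delta/4$. We claim that
$$\eta-\xi\ge\delta/4\quad\text{on some interval }J\subseteq[0,1]\text{ of length }P/18.\tag{13}$$

If $\operatorname{dist}(s,Z)\le P/6$, let $J$ start at $s$ and point away from the nearest element of $Z$. In this direction $\xi$ falls at unit rate throughout $J$, and $\eta$ cannot fall faster. Since $\xi(s)\le-\delta/2$, (13) follows.

If $\operatorname{dist}(s,Z)>P/6$, then $\eta(s)-\xi(s)\ge P/6-3\delta/4\ge P/8$. The difference is 2-Lipschitz, so it is at least $P/72\ge\delta/4$ on any interval of length $P/18$ containing $s$. This proves (13).

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Set
$$g(t)=\gamma_rP^r\chi\big((t-\min J)/|J|\big),$$
where $\gamma_r>0$ depends only on $r$ and ensures $\|g\|_{C^r}\le1$. Since $g(1)=0$ and $\eta(0)=\xi(0)$, integration by parts gives
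$$x_{\omega,3}(1)-x_{\alpha,3}(1)=-\int_Jg'\,(\eta-\xi)\,dt\ge\gamma_rP^r\delta/4.$$

By the choice of $p$, both cases give the asserted bound. ■

**Theorem 10**

*(a) If $n_\omega\ge3$, then for every oblivious rule there is a smooth system with four states for which $\sup_mm^2\operatorname{err}_m=\infty$.*

*(b) For every $n_\omega$ and every $\vartheta<2$ there is an oblivious rule with $\operatorname{err}_m=O(m^{-\vartheta})$ on every smooth system.*

*Proof.* (a) Suppose that $m^2\operatorname{err}_m$ is bounded for each system (12). The continuous linear functionals
$$g\mapsto m^2\big(x_{R_m\alpha,3}(1)-x_{\alpha,3}(1)\big),$$
indexed by $m$ and $\alpha$, are then pointwise bounded on the Fréchet space $C^\infty[0,1]$. By the Banach–Steinhaus theorem, they are all bounded by $C\|g\|_{C^r}$ for one $C$ and one $r\ge1$. The other three states do not depend on $g$. Thus $\operatorname{err}_m\le C'm^{-2}$ uniformly for $\|g\|_{C^r}\le1$. For large $m$ this contradicts Lemma 9.

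(b) We match iterated integrals, the quantities on which higher-order schemes such as [6] are built. Fix an integer $r\ge1$. Consider the auxiliary system with one state $y_\pi$ for each sequence $\pi=(j_1,\dots,j_k)$ of modes, $1\le k\le r$, given by
$$\dot y_{(\pi,j)}=y_\pi\,\alpha_j,\qquad y_\emptyset\equiv1,$$
with zero initial values. Apply Theorem 8 to it on $G_{m',m'}$. Since $\rho(m',m')\le2/m'^2$, we obtain a rounding map that changes every $y_\pi(1)$ by at most $C/m'^2$. This map does not depend on (1).

Divide $[0,1]$ into $p=\lceil m^{2/(r+2)}\rceil$ equal windows, and use a rescaled copy of the map on each, with $m'=\lfloor m/p\rfloor$. The Chen–Fliess expansion [4], obtained by iterating the integral form of (1), shows that a window entered at $z$ is left at
$$z+\sum_{k=1}^r\ \sum_{\pi=(j_1,\dots,j_k)}p^{-k}\,y_\pi(1)\,(F_{j_1}\cdots F_{j_k}\mathrm{id})(z)+O(p^{-r-1}).$$
Here $y_\pi$ belongs to the rescaled control, and the remainder is uniform in $z$ and in the control. Each window therefore contributes an error of at most $C(p^{-1}m'^{-2}+p^{-r-1})$. Summing over the windows gives
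$$\operatorname{err}_m\le C(p^2m^{-2}+p^{-r})\le Cm^{-2r/(r+2)}.$$
Choose $r$ with $2r/(r+2)\ge\vartheta$. ■

## 6 Connection to the optimization problem

For a Mayer term $\Phi$ and no further constraints, the loss due to integrality on $G$ is $\min_{Y_G}\Phi-\inf_X\Phi$. Its supremum over all 1-Lipschitz $\Phi$ equals $d_{\rm H}(X,Y_G)$, as the functions $\Phi=\|\cdot-\bar x\|$ with $\bar x\in X$ show. The following result therefore also gives the best guarantee that a grid can offer for Lipschitz objectives.

**Corollary 11** *Let the smooth system (1) satisfy the edge condition, and let $t_{\rm f}$ be sufficiently small. Then, for all $m,K\ge1$,*
$$c\,m^{-2+2^{1-K}}\le\inf_{G\in\mathcal G(m,K)}d_{\rm H}(X,Y_G)\le C\,m^{-2+2^{1-K}}.$$
*In particular, no sequence of grids with at most $m$ cells achieves $o(m^{-2})$. Grids in $\mathcal G(m,K_m)$ can achieve $O(m^{-2})$ if and only if $K_m\ge\log_2\log_2m-O(1)$.*

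*Proof.* Combine Theorems 4 and 8, and note that $\log_2\big(m^2\rho(m,K)\big)=2^{1-K}\log_2m$. ■

**Remark 12** The improved order concerns the terminal state. If $\alpha$ satisfies path constraints that are Lipschitz in $x$, the control of Theorem 8 violates them by at most $C/m$, the same order as in [10].

## 7 Example

The benchmark in [10, Section 6], taken without its path constraint, has the three modes
$$f_1=(-x_1,\ x_1+2x_2,\ L),\quad f_2=(x_1+x_2,\ x_1-2x_2,\ L),\quad f_3=(x_1-x_2,\ x_1+x_2,\ L),$$
where $L=x_1^2+x_2^2$ and the initial state is $(\frac12,\frac12,0)$. The initial velocities $(-\frac12,\frac32,\frac12)$, $(1,-\frac12,\frac12)$ and $(0,1,\frac12)$ form a nondegenerate triangle. The last component of $[F_2,F_1](z_0)$ is $F_2L-F_1L=-\frac12$, while that of $F_1-F_2$ is zero. Hence the edge condition holds, and Corollary 11 applies on short horizons.

To illustrate the grids, take $t_{\rm f}=1$ and $m=2^{16}$, so that $h=2^{-15}$.

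**Table 1.** The grids $G_{m,K}$ for $m=2^{16}$.

| $K$ | cell lengths | cells divided at each step | total cells | $\rho(m,K)$ |
|---|---|---|---|---|
| 1 | $2^{-15}$ | none | 32768 | $2^{-16}$ |
| 2 | $2^{-15},2^{-25}$ | 16 | 49136 | $2^{-24}$ |
| 3 | $2^{-15},2^{-21},2^{-31}$ | 256, then 8 | 57080 | $2^{-28}$ |

## 8 Conclusions

For smooth systems that satisfy the edge condition, on short horizons, the linear estimate of [10] is optimal on equidistant grids. A second step size raises the optimal order in the number of cells to $3/2$, and each further step size halves the remaining gap to two. Fitting the grid to the system improves at most the constant. With three or more modes, a guarantee of order two for all smooth systems also requires a rounding procedure that uses the dynamics.

We have not optimized the constants, and those of Theorem 6 grow rapidly with $n_\omega$. We also do not claim that the exponent in Lemma 9 is sharp for fixed $r$.
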